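# Strong Hierarchy Characterizes the Interaction Models Whose Population Exponential Squared Objective Has No False Local Maximizer under Any Normal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chai and Ma identify gene-environment (G-E) interactions with an exponential squared objective and a penalty that enforces the "main effects, interactions" hierarchy. They prove consistency of one local maximizer. We ask how far this extends to every local maximizer when the error is independent of the factors and otherwise arbitrary. Call a local maximizer of the population objective false if a coefficient other than the intercept is wrong. We prove that a correctly specified model, with an intercept and interactions of any order, has no false local maximizer under any nondegenerate normal design and any error law if and only if it obeys strong hierarchy. For independent normal factors and two-way interactions, the exact condition is weak hierarchy. The counterexamples allow any robustness parameter and arbitrarily little contamination. For normal G-E designs with bounded sparsity, we also obtain high-dimensional sample versions under curvature and uniform convergence conditions.

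**Keywords**: Gene-environment interaction; Hierarchy; Robustness; Local maximizer; Maximum principle.

## 1 Introduction

Prognosis data often include subjects from minor disease subtypes or with wrongly recorded survival times. A bounded loss limits their influence, but it makes the estimation problem nonconvex. The interactions that are reported may then depend on which local solution is found.

Zhang, Chai and Ma (2020), hereafter ZCM, combine the exponential squared loss (Wang et al., 2013), Kaplan-Meier weights (Stute, 1993), and a hierarchical penalty. The proof of their Theorem 1 exhibits one local maximizer with the oracle property and does not address the others.

Existing results on such nonconvex losses fall into two families. The first is local: Loh (2017) treats all stationary points in a neighborhood of the truth. The second covers larger regions by restricting the error law. Mei, Bai and Montanari (2018) prove uniqueness of the stationary point in a ball, for symmetric errors whose smoothed score changes sign once. Zhang, Mei, Shi and Xu (2019) add gross errors and bound the distance of stationary points from the truth by a multiple of the contamination fraction. That multiple depends on the radius of the ball. Montanari and Saeed (2026) study Tukey regression in proportional dimensions, also under conditions on the errors. Several of these studies allow more general designs than we do. None of them determines which sets of model terms exclude false solutions for every error law.

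The hierarchy is usually justified by interpretability and power (Bien, Taylor and Tibshirani, 2013), or by invariance under recoding of the factors (Peixoto, 1990). In this study, we show that it answers exactly the question above. Under strong hierarchy and a normal design, every population local maximizer has the true main effects and interactions, even one that fits only the outliers. If a single parent of a single term is omitted, this fails for some normal design and some slightly contaminated normal error. To our knowledge, this equivalence and its counterpart for weak hierarchy are new.

Sufficiency combines Peixoto's invariance with the maximum principle for Gaussian smoothing, which is familiar from scale-space theory (Koenderink, 1984). We also use Gaussian integration by parts (Stein, 1981). Most of the work lies in the counterexamples, because the false point has to be maximal in the directions of all other model terms at once.

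## 2 Methods

### 2.1 Data and model settings

Let $V=(V_1,\ldots,V_d)^\top$ collect the factors, and write $V_A=\prod_{l\in A}V_l$. A *model* is a family $\mathcal M$ of subsets of $\{1,\ldots,d\}$ that contains $\emptyset$, the intercept. The log event time is
$$T=\mathbf u^\top\zeta^*+\epsilon,\qquad \mathbf u=(V_A)_{A\in\mathcal M}.$$
Entries of $\zeta^*$ may be zero. Unless stated otherwise, $\epsilon$ is independent of $V$ and has an arbitrary law $F$.

The model obeys *strong hierarchy* if it contains all subsets of each of its members. A model whose terms have order at most two obeys *weak hierarchy* if each interaction comes with at least one of its main effects.

We observe $n$ independent copies of $V$, $y=\min(T,C)$ and $\delta=I(T\le C)$. Either there is no censoring, or $C$ has a continuous law that is unbounded above and ZCM's condition C1 holds: $T$ and $C$ are independent, and $\Pr(T\le C\mid T,V)=\Pr(T\le C\mid T)$. Let $\omega_i$ be the Kaplan-Meier weights and $\phi(t)=\exp(-t^2/\theta)$. By the strong law of Stute (1993),
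$$Q_n(\zeta)=\sum_{i=1}^n\omega_i\phi(y_i-\mathbf u_i^\top\zeta)\ \longrightarrow\ Q(\zeta)=E\phi(T-\mathbf u^\top\zeta).$$
As $F$ is unspecified, the intercept is not identified. We call a local maximizer of $Q$ *false* if it differs from $\zeta^*$ in another coordinate.

### 2.2 Robust estimation and identification

All our counterexamples have errors of the form
$$F=(1-\xi)N(0,1)+\xi H,\qquad H\text{ symmetric with finite support}.\tag{1}$$
In each of them, $\theta>0$, $\xi\in(0,1)$, and the size $\kappa\ne0$ of the false effect can be prescribed arbitrarily. In each, $Q$ also has zero gradient and a negative definite Hessian at $\zeta^*$. Thus the population forms of ZCM's conditions C3 and C5 hold.

**Theorem 1.** *Let $\mathcal M$ be a model with terms of any order.*

*(a) If $\mathcal M$ obeys strong hierarchy and $V$ is nondegenerate normal, then $Q$ has no false local maximizer, for any $F$ and $\theta$.*

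*(b) Suppose that $S\in\mathcal M$ but $S\setminus\{l\}\notin\mathcal M$ for some $l\in S$. There is $r\in(0,1)$, depending only on $|S|$, with the following property. Let $V$ be normal with standard marginals, with correlation $r$ between factors in $S$ and all other correlations zero. For some error law (1), adding $\kappa$ to $\zeta^*_S$ and shifting the intercept gives a strict local maximizer of $Q$.*

For independent factors, less is needed.

**Theorem 2.** *Let all terms of $\mathcal M$ have order at most two.*

*(a) If $\mathcal M$ obeys weak hierarchy and the factors are independent nondegenerate normal variables, then $Q$ has no false local maximizer, for any $F$ and $\theta$.*

*(b) If $\mathcal M$ violates weak hierarchy and $V\sim N(0,I_d)$, then $Q$ has a false local maximizer for some error law (1).*

Now consider the G-E model. Here $V=(X,Z)$ consists of $q$ E factors and $p$ genes, and
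$$\mathbf u^\top\zeta=\alpha_0+\sum_j\alpha_jX_j+\sum_k\beta_kZ_k+\sum_{j,k}\gamma_{j,k}X_jZ_k .$$
ZCM retain all main E effects, and the main G effect of every interacting gene. Their working models therefore obey strong hierarchy. The next result shows when the main G effects matter.

**Theorem 3.** *(a) Let $Z$ be nondegenerate normal and independent of $(X,\epsilon)$. The law of $(X,\epsilon)$ is arbitrary, except that $X$ is not confined to a hyperplane. In any correctly specified G-E model containing the intercept and all main E effects, every local maximizer of $Q$ has the true $\beta_k$'s and $\gamma_{j,k}$'s.*

*(b) Let $(X,Z)$ be normal with standard marginals. Let $X_1$ and $Z_1$ have correlation $r$, where $0<|r|<1$, and let all other correlations be zero. For some error law (1), adding $\kappa$ to $\gamma^*_{1,1}$ and shifting the intercept gives a stationary point $\zeta^\dagger$ of $Q$ in the full G-E model. Its Hessian is negative definite on the coordinates other than $\beta_1,\gamma_{2,1},\ldots,\gamma_{q,1}$.*

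An arbitrarily weak G-E correlation can thus support a false interaction once the main G effect is left out.

### 2.3 Consistency properties

Write $b_k=(\beta_k,\gamma_{1,k},\ldots,\gamma_{q,k})^\top$. Let $P_\lambda$ be the minimax concave penalty (Zhang, 2010), with $P_\lambda(0)=0$ and $P'_\lambda(t)=(\lambda-t/s_0)_+$ for a fixed $s_0>0$. ZCM's objective and its nonhierarchical counterpart are
$$L=Q_n-\sum_kP_{\lambda_1}(\|b_k\|)-\sum_{j,k}P_{\lambda_2}(|\gamma_{j,k}|),\qquad 
\tilde L=Q_n-\sum_kP_{\lambda_1}(|\beta_k|)-\sum_{j,k}P_{\lambda_2}(|\gamma_{j,k}|).$$
Gene $k$ is *selected* if $b_k\ne0$, and *true* if $b_k^*\neq0$. Let $\mathcal A$ index the $\alpha_j$'s, the main effects of the true genes, and the nonzero true interactions. The subscript $-0$ removes the intercept.

Denote the gradient and Hessian of $Q_n$ by $D_n$ and $I_n$, and those of $Q$ by $D$ and $I$. Fix an integer $m$ and $\rho_*>0$. Call a stationary point of $L$ or $\tilde L$ *regular* if it satisfies two requirements:

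- It selects at most $m$ genes.
- The block of $I_n$ for the $\alpha_j$'s and the free $\beta_k$'s has all eigenvalues at most $-\rho_*$.

Here $\beta_k$ is free when the penalty is differentiable in it, which means $b_k\ne0$ for $L$ and $\beta_k\ne0$ for $\tilde L$. Regularity can be checked from the data.

Let $d_n$ be the supremum, over all $\zeta$ selecting at most $m$ genes, of the absolute entries of $D_n-D$ and of the $(\alpha,\beta)$ block of $I_n-I$. We use the following conditions.

**D1.** $(X,Z)$ is centered normal, with covariance eigenvalues bounded away from zero and infinity. The quantities $q$, $\theta$, $F$ and the finitely many nonzero entries of $\zeta^*$ are fixed, while $p\ge2$ may grow.

**D2.** $\lambda_1\vee\lambda_2\to0$ and $d_n=o_p(\lambda_1\wedge\lambda_2)$.

The Appendix verifies D2 under D1 in two cases. Without censoring, it holds if $\log p=O(n/\log^2n)$ and $\sqrt{\log p/n}\ll\lambda_1,\lambda_2\ll1$. With censoring, it holds if $p$ is fixed and the penalties tend to zero slowly enough.

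**Theorem 4.** *Under D1 and D2, there is a constant $K$ such that, with probability tending to one, every regular point $\zeta$ of $L$ that selects all true genes satisfies*
$$\text{(a)}\ \ \|(\zeta-\zeta^*)_{-0}\|\le Kd_n;\qquad\text{(b)}\ \ \zeta_{\mathcal A^c}=0.$$
*Without censoring, the error in (a) is uniformly $O_p(n^{-1/2})$. If $X$ and $Z$ are independent, then with probability tending to one every regular point selects all true genes.*

No assumption is made on $F$, and $\zeta$ is not confined to a bounded set. Under G-E correlation, neither the hierarchy nor the proviso on true genes can be removed.

**Theorem 5.** *Consider the design and error law of Theorem 3(b), and assume D1 and D2. The following hold with probability tending to one.*

*(a) If $b_1^*=0$, then $\tilde L$ has a regular local maximizer that contains all true effects and has $\gamma_{1,1}=\kappa+o_p(1)$.*

*(b) If $\gamma^*_{1,1}=-\kappa$ is the only nonzero entry of $b_1^*$, then $L$ has a regular local maximizer that omits gene 1.*

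## 3 Discussion

For normal designs, these results delimit the extension of ZCM's theorem from one local maximizer to all of them. The hierarchy protects a fit that already contains the true genes against false effects. When G and E are correlated, it does not prevent a true gene from being missed.

Our false maximizers are fits to the contaminated subjects. We do not claim that they are global maximizers, or that a given algorithm finds them. The correlation in Theorem 1(b) is taken close to one, and we have not determined the smallest possible value. The exact condition for independent factors with interactions of order three or more remains open. So does the extension of Theorem 4 to growing sparsity.

## Appendix

We identify $\zeta$ with the polynomial $W=\mathbf u^\top(\zeta-\zeta^*)$. When $\epsilon$ is independent of $V$,
$$Q=Eg_F(W),\qquad g_F(w)=\int\phi(w-e)\,dF(e).$$
The function $g_F$ is positive, vanishes at infinity, and has bounded derivatives of all orders. A polynomial is *multilinear* if it has degree at most one in each variable. We write $|f|$ for the Euclidean norm of the coefficients of $f$.

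### Three lemmas

**Lemma 1.** *Let $V=(V',V'')$, where $V'$ is nondegenerate $N(\mu,\Sigma)$ and independent of $(V'',\epsilon)$. Let $W$ be a local maximizer of $Q$. Suppose that $W(x+\sqrt t(v'-\mu),v'')$ lies in the span of the model for all $x$ and $t>0$. Then $U_0(x)=E\phi(\epsilon-W(x,V''))$ is constant.*

*Proof.* The function $U(x,t)=EU_0(x+\sqrt t(V'-\mu))$ is the value of $Q$ at the stated polynomial, so it has a local maximum at $(\mu,1)$. It solves $\partial_tU=\frac12\operatorname{tr}(\Sigma\nabla^2U)$.

By the strong maximum principle, a solution that attains its maximum over a cylinder at an interior point is constant in the cylinder up to that time (Evans, 2010, Section 2.3). Hence $U(\cdot,1)$ is constant near $\mu$, and by analyticity it is constant everywhere. Gaussian convolution is injective on bounded continuous functions, so $U_0$ is constant. ∎

For the next two lemmas, let $s\ge2$, $V\sim N(0,\Omega^{-1})$ in $\mathbb R^s$, and $W_0=V_1\cdots V_s$. Let $\mathcal P$ be the space of polynomials of degree at most $s+2$. Call a linear functional $\Lambda$ on $\mathcal P$ *admissible* if $\Lambda(h)=0$ whenever $E(h\mid W_0)=0$. For a polynomial vector field $\mathbf b$, integration by parts gives
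$$E[(\mathbf b^\top\nabla W_0)\,\psi'(W_0)]=E[(\mathbf b^\top\Omega V-\operatorname{div}\mathbf b)\,\psi(W_0)].\tag{2}$$

**Lemma 2.** *Fix an admissible $\Lambda$, $K>0$, $\theta>0$, $\xi\in(0,1)$ and $\kappa\ne0$. There are an error law (1), $a\in\mathbb R$ and $c>0$ such that $g(w)=c^{-1}g_F(a+\kappa w)$ satisfies*
$$E[h\,g'(W_0)]=\Lambda(h),\qquad E[f^2g''(W_0)]\le-K|f|^2\tag{3}$$
*for all $h\in\mathcal P$ and all multilinear $f$ of degree at most $s-2$. Moreover, $g_F'(0)=0$ and $g_F''(0)<0$.*

*Proof.* **Step 1.** We first find a bounded smooth $\psi$, with bounded derivative, that satisfies (3) in place of $g'$.

By finite-dimensional duality, the functionals $h\mapsto E[h\psi(W_0)]$ with $\psi\in C_c^\infty$ are exactly the admissible ones. Fix a linear right inverse of this map. Take a smooth nonincreasing $\chi$ such that $\chi'$ has compact support and $\chi'\le-1$ on $[-1,1]$.

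The functionals $h\mapsto E[h\chi(W_0/\varepsilon)]$ are admissible and bounded uniformly in $\varepsilon$. We can therefore add to $\chi(w/\varepsilon)$ a correction, bounded in $C^1$ uniformly in $\varepsilon$, so that the sum $\psi_\varepsilon$ represents $\Lambda$. Then
$$E[f^2\psi_\varepsilon'(W_0)]\le-\varepsilon^{-1}E[f^2I(|W_0|\le\varepsilon)]+O(|f|^2).$$

Let $|f|=1$. Some monomial of $f$ omits two variables $v_i,v_j$, so $f$ is nonzero at a point with $v_i=v_j=0$. On a box around that point, $f$ and all nearby polynomials are bounded away from zero, and $|W_0|=O(|v_iv_j|)$. The part of the box where $|W_0|\le\varepsilon$ has volume at least a constant times $\varepsilon\log(1/\varepsilon)$. By compactness, the right side above tends to $-\infty$ uniformly over $|f|=1$. Take $\psi=\psi_\varepsilon$ with $\varepsilon$ small.

**Step 2.** We now reproduce these values with an error law.

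Let $J(\psi)$ be the vector of the numbers $E[h\psi(W_0)]$ and $E[f_1f_2\psi'(W_0)]$, where $h,f_1,f_2$ run through bases. Let $\mathcal E$ be the range of $J$ on bounded smooth functions with bounded derivative. Let $J_t$ be its value at $w\mapsto\kappa\phi'(\kappa w-t)$. Then $J_t$ is continuous and integrable in $t$, vanishes at infinity, and satisfies $\int J_t\,dt=0$.

Consequently, a linear form on $\mathcal E$ that is nonnegative at every $J_t$ vanishes at every $J_t$. Such a form acts on $\psi$ as a distribution $\mu_1-\mu_2'$, where $\mu_1,\mu_2$ are finite signed measures. Its Fourier transform is continuous, and that of $\phi'$ vanishes only at zero. The form is therefore zero.

It follows that $0$ is interior to the convex hull of $\{J_t\}$ in $\mathcal E$. Choose finitely many $t_i$ and positive weights $\pi_i^0$ with sum one such that the $J_{t_i}$ span $\mathcal E$ and $\sum\pi^0_iJ_{t_i}=0$.

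Let $H$ put mass $\pi_i/2$ at each of $\pm(a+t_i)$. The value of $J$ at the derivative of $w\mapsto g_F(a+\kappa w)$ is
$$(1-\xi)EJ_{N-a}+\frac\xi2\sum_i\pi_i(J_{t_i}+J_{-2a-t_i}),\qquad N\sim N(0,1).$$
As $a\to\infty$, this affine function of $\pi$ converges to one that maps $\{\sum\pi_i=1\}$ onto $\mathcal E$ and sends $\pi^0$ to $0$. For small $c$ and large $a$, it therefore equals $cJ(\psi)$ at some positive $\pi$. This gives (3).

Finally, $g_F'(0)=0$ by symmetry, and $g_F''(0)\to(1-\xi)E\phi''(N)<0$ as $a\to\infty$. ∎

The next lemma supplies admissible functionals. Write $h_{\rm top}$ for the homogeneous part of $h\in\mathcal P$ of degree $s+2$, and put $t_i(v)=v_i(\Omega v)_i$.

**Lemma 3.** *Let $\Omega=I_s-\eta\mathbf 1\mathbf 1^\top$. For all $\eta\in(0,1/s)$ outside a countable set, the following holds. If $t_1(v)=\cdots=t_s(v)=1$, then $h\mapsto\sum_\pi h_{\rm top}(\pi v)$ is admissible, where $\pi$ runs over the permutations of the coordinates.*

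*Proof.* **Step 1.** Put $m_k(h)=\int hW_0^ke^{-v^\top\Omega v/2}dv$. Integration by parts gives
$$m_k(t_ih)=k\,m_k(h)+m_k(h+v_i\partial_ih).\tag{4}$$
At $\eta=0$, we have $t_i=v_i^2$. Hence the products $t^\alpha v_A$ with $2|\alpha|+|A|=\ell$ form a basis of the homogeneous polynomials of degree $\ell$. For $\ell\le s+2$, this remains true for all but finitely many $\eta$.

Expanding in these bases and applying (4) inductively yields
$$m_k(h)=\sum_{|A|+2j\le s+2}c_{A,j}\,k^jm_k(v_A),\tag{5}$$
with coefficients free of $k$. The last term of (4) lowers the degree without producing a factor $k$. Therefore, at any point where all $t_i=1$,
$$h_{\rm top}(v)=\sum_{|A|+2j=s+2}c_{A,j}\,v_A.\tag{6}$$
By symmetry, $m_k(v_A)=m_{k,a}$ depends on $A$ only through $a=|A|$. For odd $k$, it vanishes unless $a\equiv s\pmod 2$.

**Step 2.** Consider the sequences $(k^jm_{k,a})_{k\text{ odd}}$ with $0\le a\le s$, $a\equiv s\pmod2$ and $a+2j\le s+2$. We show that they are linearly independent for all $\eta$ outside a countable set.

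Let $\sigma_l$ be independent random signs, and let $\chi_l\geq0$ be independent variables with $\chi_l^2$ chi-squared on $k+1$ degrees of freedom. For odd $k$, up to a positive factor depending only on $k$ and $s$,
$$m_{k,a}=E\Big[\chi_1\cdots\chi_a\,\sigma_{a+1}\cdots\sigma_s\exp\Big\{\frac\eta2\Big(\sum_l\sigma_l\chi_l\Big)^2\Big\}\Big].$$
Let $\eta\to0$ and $\eta k\to y>0$. Then $\sqrt\eta\,\chi_l\to\sqrt y$ in probability, and each fixed exponential moment of $\eta\chi_l^2$ stays bounded. Hence
$$\eta^{j+a/2}k^jm_{k,a}\to y^{j+a/2}f_a(y),$$
where
$$f_a(y)=E\big[\sigma_{a+1}\cdots\sigma_se^{y(\sum\sigma_l)^2/2}\big]=E\big[\cosh^a(\sqrt yN)\sinh^{s-a}(\sqrt yN)\big].$$

As $y\downarrow0$, $f_a$ has exact order $y^{(s-a)/2}$, so the $f_a$'s are linearly independent. Each is a finite sum of exponentials, and distinct functions $y^be^{cy}$ are linearly independent. It follows that the functions $y^{j+a/2}f_a(y)$ are linearly independent.

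Choose points $y_i$ at which their determinant is nonzero. For a small $\eta$ and odd $k_i$ near $y_i/\eta$, we then have $\det(k_i^jm_{k_i,a})\ne0$. With these $k_i$ fixed, the determinant is analytic in $\eta\in(0,1/s)$, so it has only countably many zeros.

**Step 3.** If $E(h\mid W_0)=0$, then $m_k(h)=0$ for all $k$. By (5) and Step 2, $\sum_{|A|=a}c_{A,j}=0$ whenever $a+2j=s+2$. Summing (6) over permutations gives zero. ∎

### Proof for Theorem 1

For (a), strong hierarchy makes the span of the model invariant under affine substitutions in each coordinate. By Lemma 1 with $V'=V$, the function $g_F(W(x))$ is constant. A nonconstant polynomial is unbounded, while $g_F$ is positive and vanishes at infinity. Hence $W$ is constant.

For (b), relabel so that $S=\{1,\ldots,s\}$ and $l=1$. As $\emptyset\in\mathcal M$, we have $s\ge2$. Give $(V_1,\ldots,V_s)$ the precision matrix of Lemma 3, so that $r=\eta/\{1-(s-1)\eta\}$. Rescaling to unit variances only changes $\kappa$. Let $U$ collect the other factors.

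It suffices to find $g$ as in Lemma 2 such that $W_0$ is a strict local maximizer of $Eg(W)$ among *all* multilinear $W$ without the term $V_{S\setminus\{1\}}$. Then $a+\kappa W_0$ is the required point.

**Step 1. Choice of $\Lambda$.** Put $v^0=(1-s\eta)^{-1/2}\mathbf 1$ and $b=[(1-\eta)/\{1-(s-1)\eta\}]^{1/2}$. For $1\le j\le s$, let $v^j$ have entry $-1/b$ in position $j$ and $b$ elsewhere. Direct substitution gives $t_i(v^j)=1$ for all $i$ and $0\le j\le s$.

With $c_0=6s$ and $c_1=\cdots=c_s=1$, define
$$\Lambda(h)=-24\sum_{j=0}^sc_j\,\frac{h_{\rm top}(v^j)}{W_0(v^j)}.$$
For $\eta$ outside the exceptional set of Lemma 3, this functional is admissible. It vanishes on polynomials of degree less than $s+2$. Let $g$ be given by Lemma 2, with $\eta$ and $K$ to be chosen in Step 4.

**Step 2. A fourth-order expansion.** For multilinear $f$ of degree at most $s-2$, put
$$\Phi(x,\tau,f)=Eg\Big(e^\tau\prod_{l\le s}(V_l+x_l)+f(V_1,\ldots,V_s)\Big).$$
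Give $x$ weight one, and $\tau$ and $f$ weight two. We compute the Taylor terms of weight at most four.

First take $f=0$, and move $(x,\tau)$ into the density of $(e^\tau(V_1+x_1),V_2+x_2,\ldots,V_s+x_s)$. Each derivative of positive order has the form
$$\partial_x^\alpha\partial_\tau^i\Phi(0)=E[G\,g(W_0)].$$
Here $G$ is a polynomial with mean zero, degree $|\alpha|+2i$, and leading part $(\Omega v)^\alpha t_1^i$.

By induction on the degree, every mean-zero polynomial can be written as $G=\mathbf b^\top\Omega v-\operatorname{div}\mathbf b$ with $\deg\mathbf b\le\deg G-1$. By (2) and (3), the derivative equals $\Lambda(\mathbf b^\top\nabla W_0)$. It vanishes when $|\alpha|+2i<4$.

At each $v^j$, we have $\nabla W_0=W_0\,\Omega v^j$. Thus, when $|\alpha|+2i=4$, the derivative equals $-24\sum_jc_j(\Omega v^j)^\alpha$. The terms without $f$ therefore sum to $-R(x,\tau)$, where
$$R(x,\tau)=\sum_{j=0}^sc_j\,(z_j^4+12z_j^2\tau+12\tau^2),\qquad z_j=x^\top\Omega v^j .$$

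The terms linear in $f$ have weight at most two in $(x,\tau)$. By the same change of variables, their coefficients are $E[hg'(W_0)]$ with $\deg h\le s$, so they vanish. The only remaining term is $\frac12E[f^2g''(W_0)]$.

**Step 3. The other factors.** Any competitor can be written as
$$W=W_0+\sum_{A\subseteq S}e_A(U)V_A,$$
where the $e_A$'s are multilinear and $Ee_{S\setminus\{1\}}=0$. From now on, set
$$\tau=e_S,\qquad x_l=e_{S\setminus\{l\}},\qquad f=\sum_{|A|\le s-2}e_AV_A-\sum_{i<j}x_ix_jV_{S\setminus\{i,j\}},$$
and define $\nu\ge0$ by $\nu^4=|x|^4+\tau^2+\sum_{|A|\le s-2}e_A^2$.

For small $\nu$, the polynomial $W$ has the form in Step 2, with parameters $x/(1+\tau)$, $\log(1+\tau)$, and $f+O(\nu^3)$. Hence
$$E[g(W)\mid U]-Eg(W_0)\le-R(x,\tau)-\tfrac K2|f|^2+K_1\nu^5.$$
Since $g$ is bounded, this holds for all $\nu$ after enlarging $K_1$. Equivalence of norms on finite-dimensional spaces gives $E\nu^5=O\{(E\nu^4)^{5/4}\}$. It remains to choose $\eta$ and $K$ so that
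$$ER+\tfrac K2E|f|^2\ge c'E\nu^4\quad\text{for some }c'>0.\tag{7}$$

**Step 4. Positivity.** Suppose first that $E|f|^2=0$. Then each $x_ix_j$ with $i\ne j$ is multilinear in $U$. Degrees in each variable add, so $x_i$ and $x_j$ involve disjoint sets of variables and are independent.

The missing parent gives $Ex_1=0$. By Jensen's inequality, the $L^4$ norms satisfy $\|x_l\|_4\le\|x_l-x_1\|_4$ for $l\ge2$, and so $\|x_1\|_4\le2\|x_2-x_1\|_4$. With $\bar x=\sum_lx_l/s$, we obtain
$$\sum_jE(x_j-\bar x)^4\ge c(s)\,E|x|^4,\tag{8}$$
where $c(s)>0$ depends only on $s$.

As $\eta\uparrow1/s$, the linear forms in $R$ converge:
$$z_0\to0,\qquad z_j\to s(\bar x-x_j)/\sqrt{s-1}\quad(j\ge1).$$
Also $z^4+12z^2\tau+12\tau^2\ge z^4/2-60\tau^2$. Hence the coefficients of $R$ converge to those of a polynomial that is at least
$$12s\tau^2+\tfrac12\sum_j(x_j-\bar x)^4.$$
By (8), we can fix a nonexceptional $\eta$, depending only on $s$, such that $ER>0$ whenever $E|f|^2=0$ and $(e_A)\neq0$.

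The set $\{E\nu^4=1\}$ is compact, and $R$ does not depend on $K$. Thus (7) holds on this set for large $K$. Both sides are homogeneous of weight four, so (7) holds everywhere. ∎

### Proof for Theorem 2

For (a), suppose that a local maximizer $W$ is not constant. Among the factors appearing in $W$, choose $V_k$ without a main effect in $\mathcal M$ if there is one, and choose any $V_k$ otherwise. In both cases, every factor interacting with $V_k$ in $W$ has its main effect in $\mathcal M$.

Write $W=A+BV_k$, where $A$ and $B$ are free of $V_k$. Then $A$, $B$ and $BV_k$ lie in the span of the model. By Lemma 1, $Eg_F(A+Bx)$ is constant in $x$. But $B\ne0$ almost surely, so this positive function tends to zero as $x\to\infty$. This is a contradiction.

For (b), let $\{1,2\}\in\mathcal M$ and $\{1\},\{2\}\notin\mathcal M$. Put $W_0=V_1V_2$ and $Y=V_1^2+V_2^2$.

**Step 1.** Apply Lemma 2 with $\Lambda(h)=E[hg_0'(W_0)]$, where $g_0(w)=18w^2-w^4$. Omitting the argument $W_0$, we have
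$$Eg'=E[W_0g']=E[Yg']=0.$$
By (2), the values $E[hg'']$ for $h=W_0,Y,W_0^2,W_0Y,Y^2$ are determined by $\Lambda$, and so equal those for $g_0$. In particular,
$$E[W_0^2g'']=-72,\qquad E[W_0Yg'']=0,\qquad E[Y^2g'']=-288 .$$
As $Eg''\le-K$, the quadratic form $E[(a_0+a_1W_0+a_2Y)^2g'']$ in $\mathbf a=(a_0,a_1,a_2)$ is negative definite for large $K$.

**Step 2.** The matrix of the quadratic form $W_0$ has simple eigenvalues $\pm1/2$, and its other eigenvalues are zero. Let $W\to W_0$ within the model. After a rotation of $V$ that tends to the identity and preserves its law,
$$W=W_0+a_0+a_1W_0+a_2Y+l_1V_1+l_2V_2+W_1,$$
where $W_1$ is a centered polynomial of degree at most two in $V_3,\ldots,V_d$.

Put $\sigma^2=EW_1^2$. Before the rotation, the linear part had no component along $V_1$ or $V_2$. Hence $(l_1,l_2)=o(\sigma)$. The first-order Taylor term vanishes by Step 1, symmetry and independence. Therefore
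$$Eg(W)-Eg(W_0)=\tfrac12E[(a_0+a_1W_0+a_2Y)^2g'']+\tfrac12\sigma^2Eg''+o(|\mathbf a|^2+\sigma^2),$$
which is nonpositive near $W_0$. ∎

### Proof for Theorem 3

For (a), write $W=A(X)+\sum_kB_k(X)Z_k$ with $A$ and $B_k$ affine. Since the model contains the main E effects, Lemma 1 applies with $V'=Z$. Thus $E\phi(\epsilon-A-xB_k)$ is constant in $x$. Letting $x\to\infty$ gives
$$E[\phi(\epsilon-A)I(B_k=0)]=E\phi(\epsilon-A).$$
Hence $B_k(X)=0$ almost surely, and the coefficients of $B_k$ vanish.

For (b), put $W_0=X_1Z_1$. By (2), each of
$$Eg',\qquad E[W_0g'],\qquad E[X_1^2g''],\qquad E[W_0^2g'']$$
has the form $E[hg']$ with $h\in\mathcal P$. We show that these four functionals are linearly independent.

Let $\mu_\pm=(r\pm1)/2$, and let $N_\pm$ be independent standard normal variables. We can write
$$X_1=\sqrt{\mu_+}N_++\sqrt{-\mu_-}N_-,\qquad W_0=\mu_+N_+^2+\mu_-N_-^2.$$
Put $M(t)=Ee^{tW_0}$ and $p_\pm=(1-2\mu_\pm t)^{-1}$. At $g(w)=e^{tw}$ with $t$ small, the four functionals divided by $tM(t)$ are
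$$1,\qquad \mu_+p_++\mu_-p_-,\qquad (p_+-p_-)/2,\qquad tM''(t)/M(t).$$
The first three are independent because $\mu_++\mu_-=r\ne0$. Only the fourth has double poles.

Some admissible $\Lambda$ therefore assigns them the values $0,0,-1,-1$. By (2), it also fixes $E[W_0g'']=\ell$. Apply Lemma 2 with $K>\ell^2$.

At $W_0$, the derivatives for the intercept and $\gamma_{1,1}$ vanish by construction. Those for $\alpha_1$ and $\beta_1$ vanish by the symmetry $(X_1,Z_1)\mapsto-(X_1,Z_1)$. Every other term contains an independent centered factor, so its derivative also vanishes.

A direction in the stated coordinates is $A+BX_1+cW_0$, where $A$ and $B$ depend on the other factors and $c$ is a constant. Its second derivative is
$$E(A^2)\,Eg''+2c\ell\,EA-c^2-E(B^2),$$
which is negative unless the direction is zero. ∎

### Proof for Theorem 4

Let $\Delta=\zeta-\zeta^*$, $W=\mathbf u^\top\Delta$, and $\Sigma=\operatorname{Cov}(V)$. The vector $\Delta$ has boundedly many nonzero entries. Below, $K$ and $c$ denote positive constants, and all statements hold uniformly over regular points with probability tending to one.

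**Step 1.** Gaussian integration by parts gives
$$E[\nabla W^\top\Sigma\nabla W\,g_F''(W)]=E[\{V^\top\nabla W-\operatorname{tr}(\Sigma\nabla^2W)\}g_F'(W)]=\tilde\Delta^\top D(\zeta).$$
Here $\tilde\Delta$ equals $\Delta$ on main effects and $2\Delta$ on interactions. Its intercept is $-\operatorname{tr}(\Sigma\nabla^2W)$. Thus $\|\tilde\Delta\|_1\le K\|\Delta_{-0}\|$.

Because all true genes are selected, each entry of $\Sigma^{1/2}\nabla W$ is an affine function of $X$ and the selected genes. Under $L$, all these main effects are free. Regularity and $d_n=o_p(1)$ therefore give
$$c\|\Delta_{-0}\|^2\le-\tilde\Delta^\top D_n(\zeta)+Kd_n\|\Delta_{-0}\|.\tag{9}$$

Stationarity gives $\|D_n\|_\infty\le\lambda_1+\lambda_2$, so $\Delta_{-0}=o_p(1)$. The penalty is then flat in the coordinates $\mathcal A$, and $D_{n,\mathcal A}=0$. For $j\notin\mathcal A$, we have $\Delta_j=\zeta_j$, and stationarity gives $\zeta_jD_{n,j}\ge0$. Hence $\tilde\Delta^\top D_n\ge0$, and (9) proves (a).

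**Step 2.** By (a), $D_j(\zeta)=g_F'(\Delta_0)Eu_j+O(d_n)$ uniformly in $j$. The equation for the intercept gives $g_F'(\Delta_0)=O(d_n)$. Thus $\|D_n(\zeta)\|_\infty\le Kd_n$.

A selected null gene would require the gradient of its group to have norm at least $\lambda_1-Kd_n$. A nonzero null interaction would require a gradient entry of size at least $\lambda_2-Kd_n$. Both contradict D2, which proves (b).

Given (b), the quantity $d_n$ in (9) can be replaced by the gradient deviation in the fixed model $\mathcal A$. Without censoring, this is $O_p(n^{-1/2})$, as shown in the verification of D2 below.

**Step 3.** If $X$ and $Z$ are independent, integrate by parts in $Z$ alone:
$$E[\nabla_ZW^\top\operatorname{Cov}(Z)\nabla_ZW\,g_F''(W)]=\Delta_b^\top D_b(\zeta),$$
where $b=(b_1^\top,\ldots,b_p^\top)^\top$. The entries of $\nabla_ZW$ are affine in $X$, so only the $\alpha$ block of the Hessian is needed. Every regular point thus satisfies $\|\Delta_b\|\le K(\lambda_1+\lambda_2+d_n)=o_p(1)$, and so selects all true genes. ∎

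### Proof for Theorem 5

Let $\mathcal T$ consist of the $\alpha_j$'s, the nonzero coordinates of $\zeta^\dagger$, and the $\beta_k$'s that are free at $\zeta^\dagger$. In both cases, $\mathcal T$ excludes $\beta_1,\gamma_{2,1},\ldots,\gamma_{q,1}$. By Theorem 3(b), $D(\zeta^\dagger)=0$, and $Q$ is strongly concave on a fixed small closed ball around $\zeta^\dagger$ in the coordinates $\mathcal T$.

Let $\hat\zeta$ maximize $Q_n$ on this ball. Then
$$0\le(\hat\zeta-\zeta^\dagger)^\top D_n(\hat\zeta)\le-c\|\hat\zeta-\zeta^\dagger\|^2+Kd_n\|\hat\zeta-\zeta^\dagger\|.$$
Thus $\|\hat\zeta-\zeta^\dagger\|=O(d_n)$ and $\|D_n(\hat\zeta)\|_\infty=O(d_n)$. In particular, $\hat\zeta$ is interior with probability tending to one.

Near $\hat\zeta$, the penalty is constant in the coordinates $\mathcal T$. In the other coordinates, it increases by at least $c(\lambda_1\wedge\lambda_2)\|\zeta_{\mathcal T^c}\|_1$. By D2, this exceeds the gain in $Q_n$. Hence $\hat\zeta$ is a local maximizer of the penalized objective. It is regular whenever $m$ is at least the number of genes selected by $\zeta^\dagger$ and $\rho_*$ is a sufficiently small constant, which are the values intended in the statement. ∎

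### Verification of D2

Fix a set of $m$ genes and one of the entries defining $d_n$. The relevant functions are $\phi'(T-\mathbf u^\top\zeta)$ or $\phi''(T-\mathbf u^\top\zeta)$, multiplied by at most two normal factors. As $\phi'$ and $\phi''$ have bounded variation, this class is of VC type, with a subexponential envelope.

Without censoring, the expected uniform deviation is therefore $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Adamczak (2008, Theorem 4), for $t\ge1$ the deviation exceeds $K(\sqrt{t/n}+t\log n/n)$ with probability at most $4e^{-t}$. A union bound over $O(p^{m+2})$ classes gives $d_n=O_p(\sqrt{\log p/n})$ when $\log p=O(n/\log^2n)$.

With censoring and fixed $p$, write $\omega_i=\delta_i/\{n\hat G(y_i-)\}$, where $\hat G$ is the Kaplan-Meier estimator of $G(t)=\Pr(C>t)$. With $G$ in place of $\hat G$, the Glivenko-Cantelli theorem gives uniform convergence. The ratio $G/\hat G(\cdot-)$ tends to one uniformly on $(-\infty,t]$ whenever $\Pr(y\ge t)>0$. By Stute's strong law and the ordinary strong law, applied to the envelope, the contribution of $y_i>t$ under either set of weights can be made arbitrarily small. Hence $d_n=o_p(1)$. ∎
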